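\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,url}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\notion}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title[Limits of the Rook Endgame]{Limits of the Rook Endgame: Mate Takes
$\Theta(n^{d-2})$ Rooks in Each Fixed Dimension $d\ge 10$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jani\v{c}i\'c, Mari\'c and Malikovi\'c verified that a king and one rook mate
a lone king on every $n\times n$ board with $n\ge4$. We study how far such a
statement extends to $d$-dimensional boards of side $n$, when white may set up
the white pieces before the black king is placed. For $d=3$, a bounded number
of rooks is still enough. Our main result is that, for each fixed $d\ge10$ and
large $n$, the white king needs $\Omega(n^{d-2})$ rooks to force mate. This is
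optimal up to a factor depending only on $d$. The dimensions $4\le d\le 9$
remain open.
\end{abstract}

\maketitle

\section{Introduction}

Many facts about chess endgames have little to do with the number eight. A good
example is the endgame of king and rook against king (KRK). Jani\v{c}i\'c,
Mari\'c and Malikovi\'c \cite{JMM} strengthened its correctness theorem step by
step, and arrived at one machine verified statement for all $n\times n$ boards
with $n\ge4$. In particular, the material that white needs does not depend on
the size of the board.

Their definitions of the king and the rook are conditions on coordinates, and
such conditions make sense for any number of coordinates. So the next parameter
to generalize is the dimension $d$, which raises two questions:
\begin{itemize}
\item For a fixed $d$, does some fixed number of rooks win on all boards?
\item If not, how fast must the number of rooks grow with the side $n$?
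\end{itemize}

White always has an expensive method. A hyperplane can be sealed by $n^{d-2}$
rooks, and such walls can be pushed across the board. In three dimensions this
is very wasteful: it is enough to keep a small piece of the wall in front of
the black king, and $27$ rooks win on every large board. We prove that for each
fixed $d\ge10$ no method saves more than a constant factor over complete walls.

Counting attacked cells is not enough for this. White can attack the
neighbourhood of the black king in every move, build traps of any size ahead of
it, and take the opposition with the white king. Also, the board is finite, so
black has to return again and again to regions that white has had time to
prepare.

\medskip\noindent{\it Overview of the paper.}
Section \ref{sec:back} recalls the results and ideas that we start from.
Section \ref{sec:repr} defines the game, states the theorems and introduces
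auxiliary notions. Section \ref{sec:reason} proves the lower bound, and Section
\ref{sec:white} gives the strategies for white. Related work is discussed in
Section \ref{sec:related}, and Section \ref{sec:concl} concludes.

\section{Background}
\label{sec:back}

\subsection{The KRK Endgame}

The strategy in \cite{JMM} is a variant of Bratko's \cite{Bratko}: the rook
confines the black king to a rectangle, which white gradually shrinks. This
relies on the fact that a line separates the plane. In dimension $d$, the lines
of $k$ rooks contain at most $kdn$ cells, while a hyperplane contains
$n^{d-1}$. This suggests the exponent $d-2$, although the case $d=3$ shows that
the suggestion can be wrong.

\subsection{The Angel Game}

In Conway's angel game \cite{Conway}, a devil deletes one square of the
infinite plane per move and tries to trap an angel that jumps a bounded
distance. Berlekamp showed that a chess king can be trapped \cite{WW}, while an
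angel that jumps two squares escapes \cite{Kloster,Mathe}. We borrow an idea
from M\'ath\'e's proof \cite{Mathe}: fix the pursuer's strategy, allow the
fugitive to return to earlier moments of the play, and let it follow the
boundary of the obstacles. Our boundary walk is the one from Gale's proof of
the Hex theorem \cite{Gale}. Everything that we need is proved below.

\section{Problem Representation}
\label{sec:repr}

\subsection{Chess Rules in Dimension $d$}

The board is $\{0,\dots,n-1\}^d$ and its elements are \emph{cells}. Distance
always means the Chebyshev distance $\max_i|x_i-y_i|$. A king moves to a cell
at distance $1$. A rook changes one coordinate by any amount, without jumping
over a piece. Check, capture, mate and stalemate are defined as usual, and
nobody may pass. There is no fifty-move rule and no repetition rule, and an
infinite play is a draw.

A placement of the white king and some white rooks is \emph{winning} if white,
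moving first, can force mate wherever the lone black king is legally placed.
Let $A_d(n)$ be the least number of rooks in a winning placement. The theorem
of \cite{JMM} gives $A_2(n)=1$ for $n\ge4$. Letting white choose the placement
only makes a lower bound stronger.

\subsection{The Central Theorems}

\begin{thm}\label{thm:lower}
For each $d\ge10$ there are $c_d>0$ and $n_d$ such that the following holds for
$n\ge n_d$. For every placement of the white king and at most $c_dn^{d-2}$
rooks, the black king can be legally placed so that white, moving first, cannot
force mate.
\end{thm}

\begin{thm}\label{thm:upper}
{\rm (i)} $A_d(n)\le4n^{d-2}$ for $d\ge2$ and $n\ge4$.
{\rm (ii)} $A_3(n)\le27$ for $n\ge31$.
\end{thm}

Hence $A_d(n)=\Theta(n^{d-2})$ for each fixed $d\ge10$, and this formula is
false for $d=3$.

\subsection{Auxiliary Notions}

Until the end of Section \ref{sec:reason}, $d\ge10$ is fixed, all constants may
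depend on $d$, and $n$ is sufficiently large. We put
\[
D=d-1,\qquad f=d-3\ge7,\qquad m=\lfloor n/(8d)\rfloor .
\]
The black king will travel through a sequence of thickened two-dimensional
sheets. The sheets are oblique, so that one rook can damage each of them only
slightly.

\notion{Cross:} The \emph{cross} $X(\rho)$ of a cell $\rho$ is the set of cells
that differ from $\rho$ in at most one coordinate. A step of the black king is
certainly legal if it ends outside the crosses of all rooks and at distance at
least $2$ from the white king. Black will use only such steps.

\notion{Directions:} Let $e_1,\dots,e_d$ be the unit vectors and let
$g=e_1+e_2$. Let $b_1,\dots,b_D$ be
\[
e_3+e_2,\quad e_4+e_2,\quad\dots,\quad e_d+e_2,\quad e_5-e_2,
\]
and extend this sequence periodically to all $t\in\Z$. Write
$b_t=e_{j(t)}+\sigma(t)e_2$. Any three consecutive values of $j(t)$ are
distinct. We use two facts:
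\begin{itemize}
\item[(B1)] $g,b_1,\dots,b_D$ is a basis of $\mathbb{R}^d$.
\item[(B2)] For all $i$ and $t$, the vectors $e_i,g,b_{t-2},b_{t-1},b_t$ are
linearly independent.
\end{itemize}
Indeed, the span in (B1) contains $e_5\pm e_2$, hence $e_2$, and hence all unit
vectors. For (B2), every nontrivial combination of $g,b_{t-2},b_{t-1},b_t$ has
at least two nonzero coordinates.

\notion{Central cell:} Let $o=(\lfloor n/2\rfloor,\dots,\lfloor n/2\rfloor)$.
For $x\in\Z^d$ write $x-o=\alpha g+\sum_{t=1}^D\beta_tb_t$, reading the indices
of $\beta$ modulo $D$. We call $x$ \emph{central} if $|\alpha|\le m$ and
$|\beta_t|\le2m$ for all $t$.

\notion{Sheet:} Given $x\in\Z^d$ and $t$, let $b=b_t$ if $\beta_t\le0$, and
$b=-b_t$ otherwise. Let $g'=g$ if $\alpha\le0$, and $g'=-g$ otherwise. The
\emph{sheet} $F_t(x)$ consists of the \emph{sites} $(u,v)\in\{0,\dots,m\}^2$.
The site $(u,v)$ lies in \emph{column} $u$ and \emph{row} $v$, and its
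\emph{anchor} is $x+ub+vg'$. The coordinates $1,2,j(t)$ are the \emph{main}
coordinates, and the other $f$ are the \emph{side} coordinates. Any two main
coordinates of the anchor determine the site.

Choose $\varepsilon=\pm1$ so that the second coordinate of $b+\varepsilon g'$
is zero. Two points of $\Z^2$ are \emph{neighbours} if they differ by
$\pm(1,0)$, $\pm(0,1)$ or $\pm(1,\varepsilon)$. This relation triangulates the
plane. The anchors of neighbouring sites are at distance $1$.

\notion{Box:} The \emph{box} of a site of $F_t(x)$ is the set of points $y$
that agree with its anchor in the main coordinates and satisfy
$y_k-x_k\in\{-1,0,1,2\}$ in every side coordinate $k$. A side coordinate of $y$
is \emph{inner} if $y_k-x_k\in\{0,1\}$, and \emph{outer} otherwise. If $x$ is
central, all boxes are within distance $3dm+2$ of $o$, so they lie on the
board.

\notion{Load:} For a cell $\rho$ and a site $q$, let
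\[
\lambda(\rho,q)=\begin{cases}
1,&\text{if $\rho$ is in the box of $q$,}\\
2/7,&\text{if $\rho$ is not in this box, but $X(\rho)$ meets it,}\\
0,&\text{otherwise.}
\end{cases}
\]
We extend the \emph{load} $\lambda$ by summation to sets of cells and sets of
sites. In a position whose rooks occupy the set $R$, a site $q$ is \emph{light}
if $\lambda(R,q)\le17/2$.

\notion{Settled king:} Let the black king be on $y$ and the white king on $w$.
Black is \emph{settled} at a site if $y$ is in its box and:
\begin{itemize}
\item[(S1)] $y$ and $w$ differ in some side coordinate;
\item[(S2)] $y$ has at most one outer coordinate, and if $i$ is outer, then
$|y_i-w_i|\ge2$.
\end{itemize}

\section{Reasoning About the Defence}
\label{sec:reason}

We prove five lemmas, dealing first with single moves, then with one sheet, and
then with the choice of the next sheet. At the end we glue them together.

\subsection{Single Moves}

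\begin{lemma}\label{lem:load}
For every cell $\rho$ and every sheet $F$, we have $\lambda(\rho,F)\le1$.
\end{lemma}

\begin{proof}
If $X(\rho)$ meets the box of $q$, then $\rho$ agrees with the anchor of $q$ in
at least two main coordinates. So there are at most three such sites, and only
one if $\rho$ lies in a box. The total is at most $\max(1,6/7)$.
\end{proof}

The next lemma deals with the opposition. The white king may hold black up, but
each rook move lets black advance.

\begin{lemma}\label{lem:move}
Let $x$ be central, and let black be settled at a site $p$ of $F_t(x)$, with
white on turn. Suppose that either
\begin{itemize}
\item[(a)] white moves a rook, and $q$ is a neighbour of $p$ that is light
after this move; or
\item[(b)] white moves the king, and $q=p$ is light.
\end{itemize}
Then black has a legal reply after which black is settled at $q$ and the kings
differ in a side coordinate other than $j(t+1)$.
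\end{lemma}

\begin{proof}
Let $y$ and $w$ be the cells of the black and the white king after white's
move. We define a product set $Z$ in the box of $q$, in which one side
coordinate takes one value and each of the others takes two. A side coordinate
that is not mentioned below takes both inner values. To \emph{freeze} a
coordinate means to give it only its value in $y$.

In case (a), freeze the outer coordinate if there is one. Otherwise, choose a
side coordinate $i$ with $y_i\ne w_i$, and give it only the value one step
further from $w_i$.

In case (b), white's move was legal, so $|y_k-w_k|\ge2$ for some $k$.
\begin{itemize}
\item If $k$ is a main coordinate, give the outer coordinate only the adjacent
inner value. If there is no outer coordinate, freeze any one side coordinate.
\item If $k$ is a side coordinate and no other coordinate is outer, freeze $k$.
\item If $k$ is a side coordinate and $i\ne k$ is outer, give $i$ only the
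adjacent inner value. Let $k$ take the value $y_k$ and the value one step
further from $w_k$.
\end{itemize}
In every case $|Z|=2^{f-1}$. Each cell of $Z$ is within distance $1$ of $y$, is
at distance at least $2$ from $w$, and satisfies (S2).

The cross of a rook in $Z$ contains $f$ cells of $Z$. The cross of a rook
outside $Z$ meets $Z$ along at most one line, so in at most $2\le2f/7$ cells.
Thus a rook on $\rho$ excludes at most $f\lambda(\rho,q)$ cells, and all rooks
together exclude at most $17f/2$. We also exclude $y$, and the at most two
cells of $Z$ that agree with $w$ in all side coordinates other than $j(t+1)$.
Since
\begin{equation}\label{eq:dim}
2^{f-1}>\tfrac{17}{2}f+3\qquad\text{for }f\ge7,
\end{equation}
some cell remains, and black moves there.
\end{proof}

\subsection{Crossing a Sheet}

In this subsection we fix an initial position and suppose that white has a
winning strategy from it. A \emph{play} is a sequence of legal moves from this
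position in which white follows that strategy. Every play is then finite.

\begin{lemma}\label{lem:cross}
Let $x$ be central. Let $h$ be a play after which white is on turn, black is
settled at the site $(0,0)$ of $F_t(x)$, and the rooks occupy the set $R$.
Suppose that
\begin{equation}\label{eq:start}
\lambda(R,\text{ the first $r$ columns})\le8+r/2\qquad(1\le r\le m+1).
\end{equation}
Then there is a set $M$ of at most $3m/2+6$ cells with the following property.
For each $u\in\{1,\dots,m\}$, there is a proper extension of $h$ after which
white is on turn, the black king is in a box of column $u$, all rooks are in
$R\cup M$, and the kings differ in a side coordinate other than $j(t+1)$.
\end{lemma}

\begin{proof}
\emph{Labels.} We label some sites \emph{open} or \emph{closed}, and never
change a label. Each open site $p$ gets a play $h_p$ after which white is on
turn, black is settled at $p$, and $p$ is light. Initially only $(0,0)$ is
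labelled. It is open, with the play $h$, and it is light by \eqref{eq:start}.

For an open site $p$, extend $h_p$ by answering king moves as in Lemma
\ref{lem:move}(b). The site stays light and plays are finite, so white
eventually moves a rook. Let $h_p^+$ be the play ending with this move, and let
$\rho_p$ be the destination of the rook. An unlabelled neighbouring site $q$ is
\emph{labelled from $p$} as follows. If $q$ is light after $h_p^+$, then $q$ is
open, and $h_q$ is $h_p^+$ followed by the reply from Lemma \ref{lem:move}(a).
Otherwise $q$ is closed.

When the labelling is finished, let $N$ be the number of open sites, $C$ the
set of closed sites, and $M=\{\rho_p: p\text{ open}\}$. The plays $h_p$ form a
tree. By induction along it, all rooks are in $R\cup M$ after every $h_p$ and
every $h_p^+$. Therefore
\begin{equation}\label{eq:closed}
|M|\le N,\qquad \lambda(R\cup M,q)>8\quad\text{for all }q\in C.
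\end{equation}

\emph{The walk.} Call the points $(u,-1)$ with $u\ge0$ the \emph{floor}. They
are treated as closed, but they are not sites and do not belong to $C$. We walk
through the triangles of the plane, always crossing an edge $ps$ with an open
end $p$ on the left and a closed end $s$ on the right. We start by crossing the
edge with $p=(0,0)$ and $s=(0,-1)$ in the direction of increasing $u$.

Let $z$ be the third vertex of the triangle just entered. If $z$ is in column
$-1$ or in row $m+1$, the walk \emph{fails}. Otherwise $z$ is a floor point or
a site, and we label it from $p$ if it has no label. We replace $p$ by $z$ if
$z$ is open, and $s$ by $z$ if it is closed. Then we leave the triangle through
the new edge $ps$. The walk \emph{succeeds} as soon as $p$ is in column $m$.

A triangle has at most two edges whose ends have different labels. So the first
triangle to be entered twice could only be the initial one, entered again
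through the initial edge. But the triangle on the other side of that edge has a
vertex in column $-1$, so it is never traversed. Hence the walk stops.

\emph{Counting.} Let $r-1$ be the largest column ever occupied by $s$. Then $C$
lies in the first $r$ columns and $r\le m+1$. Also $r\ge2$, because the first
or the second triangle has a closed vertex in column $1$.

Every labelled site is a neighbour of some value of $s$. The sites next to the
floor values of $s$ are among $(0,0),\dots,(r,0)$. When a site is labelled
closed, three of its six neighbours are already accounted for: the current $s$
and two neighbours of $s$. Hence $N+|C|\le r+1+3|C|$, that is,
\begin{equation}\label{eq:N}
N\le r+1+2|C|.
\end{equation}
If $C\ne\emptyset$, then \eqref{eq:start}, \eqref{eq:closed} and Lemma
\ref{lem:load} give $8|C|<8+r/2+N$. So, whether or not $C$ is empty,
\begin{equation}\label{eq:C}
6|C|<9+3r/2 .
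\end{equation}
As $r\ge2$, it follows that $|C|<r$.

\emph{The walk succeeds.} Successive values of $s$ are equal or neighbours. If
the walk fails in row $m+1$, then $s$ has visited all rows $0,\dots,m$, so
$|C|\ge m+1\ge r$. Suppose that it fails in column $-1$. Then the sequence of
values of $s$, followed by the last $z$, steps from column $c$ to column $c-1$
for each $c\in\{0,\dots,r-1\}$. No such step starts on the floor. Indeed, if
$s=(c,-1)$, then $p$ is one of the two upper neighbours of $s$, and $z$ is the
next neighbour of $s$ clockwise, which is in column $c$ or $c+1$. So each of
the first $r$ columns meets $C$, and again $|C|\ge r$. Both cases contradict
$|C|<r$.

Thus $p$ travels from column $0$ to column $m$, and every column contains an
open site. The plays of these sites are the required extensions. Finally,
\eqref{eq:N} and \eqref{eq:C} give $|M|\le N<3r/2+4\le3m/2+6$.
\end{proof}

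\subsection{Choosing the Next Sheet}

Black may stop in any of $m$ columns and start a new sheet there. We use this
freedom to restore \eqref{eq:start}. First we consider the rooks that have just
moved.

\begin{lemma}\label{lem:latest}
For $u=1,\dots,m$, let $y^u$ lie in a box of column $u$ of $F_t(x)$. Let $M$ be
a set of at most $3m/2+6$ cells. Then $\lambda(M,F_{t+1}(y^u))>8$ for at most
$27m/28+4$ values of $u$.
\end{lemma}

\begin{proof}
It is enough to show that $\sum_u\lambda(\rho,F_{t+1}(y^u))\le36/7$ for each
cell $\rho$, since $\frac18\cdot\frac{36}{7}(3m/2+6)\le27m/28+4$.

Let $j=j(t)$ and $j'=j(t+1)$. Then $j$ is a side coordinate of the new sheets,
and $y^u_j=x_j\pm u$ with a fixed sign. So $\rho_j-y^u_j\in\{-1,0,1,2\}$ for at
most four values of $u$. By Lemma \ref{lem:load}, each of them contributes at
most $1$.

Consider any other $u$ with a nonzero contribution. A cell of $X(\rho)$ in a
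box of $F_{t+1}(y^u)$ must differ from $\rho$ in coordinate $j$. So $\rho$
agrees with the anchor of this box in the coordinates $1,2,j'$. The box is
therefore unique, and the contribution is $2/7$. The linear form
$\ell(y)=y_2-y_1-\sigma(t+1)y_{j'}$ vanishes on $g$ and $b_{t+1}$, and
$\ell(b_t)=\pm1$. Hence
\[
\ell(\rho)=\ell(y^u)=\ell(x)\pm u-\sigma(t+1)\,(y^u_{j'}-x_{j'}),
\]
again with a fixed sign. The last difference lies in $\{-1,0,1,2\}$, so there
are at most four such $u$. The sum is at most $4+4\cdot2/7=36/7$.
\end{proof}

The other rooks are more numerous, so black starts avoiding them several sheets
in advance. For a set $S$ of cells and $y\in\Z^d$, let $\omega_S(y)$ be the
number of pairs $(\rho,v)\in S\times\Z$ such that $X(\rho)$ meets
$y+vg+[-2,2]^d$. This depends only on the \emph{class} of $y$ in $\Z^d/\Z g$.
The sum of $\omega_S$ over all classes is at most $5^ddn|S|$.

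Let $\eta=1/(100d)$. For $t\le\tau$ we define a set $\Bad^\tau_t(S)$.
Informally, it consists of the starting points of sheet number $t$ from which
$S$ may endanger sheet number $\tau$.
\begin{itemize}
\item $y\in\Bad^\tau_\tau(S)$ if $\sum_{u=0}^{r-1}\omega_S(y+ub)>r/4$ for some
$r\ge1$ and some $b\in\{b_\tau,-b_\tau\}$.
\item For $t<\tau$, $y\in\Bad^\tau_t(S)$ if the set $y+ub_t+\Z g+[-2,2]^d$
meets $\Bad^\tau_{t+1}(S)$ for at least $\eta m$ integers $u\in[-m,m]$.
\end{itemize}
All these sets are unions of classes. Each box is within distance $2$ of its
anchor, so
\begin{equation}\label{eq:quarter}
y\notin\Bad^\tau_\tau(S)\ \Longrightarrow\
\lambda(S,\text{ the first $r$ columns of }F_\tau(y))\le r/4
\ \text{ for all }r.
\end{equation}

\begin{lemma}\label{lem:older}
There is $c_d>0$ such that, for large $n$ and every $\tau$:
\begin{itemize}
\item[(i)] if $|S|\le c_dn^{d-2}$, then $\Bad^\tau_{\tau-D}(S)=\emptyset$;
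\item[(ii)] if $|S|\le n$, then $\Bad^\tau_{\tau-2}(S)=\emptyset$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $y\in\Bad^\tau_{\tau-s}(S)$. By induction on $s$, there are at
least $(\eta m)^s$ integer tuples $(u_1,\dots,u_s)$ for which the point
\begin{equation}\label{eq:tuple}
y+u_1b_{\tau-1}+\dots+u_sb_{\tau-s}
\end{equation}
is within distance $2s$ of $\Bad^\tau_\tau(S)$.

(i) We count the classes in $\Bad^\tau_\tau(S)$ by the usual covering argument
for a maximal inequality. Fix $b=\pm b_\tau$ and a line of classes in direction
$b$. Finitely many classes on it are bad on account of $b$. Take the first one
that is not yet covered, cover the interval of $r$ classes that witnesses its
badness, and repeat. These intervals are disjoint, and each has length less
than four times its $\omega_S$-weight. Summing over lines and both signs, we
get at most $8\cdot5^ddn|S|$ bad classes.

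For $s=D$, distinct tuples in \eqref{eq:tuple} give distinct classes, by (B1).
Hence
\[
(\eta m)^{d-1}\le(4D+1)^d\cdot8\cdot5^ddn|S| .
\]
This is false if $|S|\le c_dn^{d-2}$ and $c_d$ is small enough.

(ii) For $s=2$, each of the points \eqref{eq:tuple} is within distance $6$ of
$\rho+\mathrm{span}(e_i,g,b_\tau)$ for some $\rho\in S$ and some $i$. By (B2),
given $\rho$ and $i$, this holds for only $O(1)$ pairs $(u_1,u_2)$. Hence
$(\eta m)^2=O(|S|)=O(n)$, which is false for large $n$.
\end{proof}

\subsection{Gluing the Lemmas}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $c_d$ from Lemma \ref{lem:older}. Let the rooks initially occupy a set
$R_0$ with $|R_0|\le c_dn^{d-2}$. We construct cells $x_t$ for $t\ge-D$,
starting with $x_{-D}=o$. \emph{Phase} $t$ leads from $x_t$ to $x_{t+1}$. The
phases $t<0$ involve no moves and only select the initial cell $x_0$ of the
black king. For $t<0$ we put $R_t=R_0$ and $M_t=\emptyset$.

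Once $x_0$ is selected, we suppose for a contradiction that white has a winning
strategy. Each phase $t\ge0$ will begin after a play $h_t$, with white on turn,
the black king on $x_t$, and the rooks on a set $R_t$. It will produce a set
$M_t$ with $|M_t|\le3m/2+6$ and $R_{t+1}\subseteq R_t\cup M_t$. Put
\[
S_\tau=M_{\tau-D}\cup\dots\cup M_{\tau-2},
\]
so that $|S_\tau|\le n$. We maintain the following invariants:
\begin{itemize}
\item[(I1)] $x_t\notin\Bad^\tau_t(R_{\tau-D})$ whenever $\tau\ge0$ and
$t\le\tau\le t+D$;
\item[(I2)] $x_t\notin\Bad^\tau_t(S_\tau)$ for $\tau\in\{t,t+1\}$;
\item[(I3)] $\lambda(M_{t-1},F_t(x_t))\le8$;
\item[(I4)] $x_t$ is central;
\item[(I5)] if $t\ge0$, then after $h_t$ black is settled at the site $(0,0)$
of $F_t(x_t)$.
\end{itemize}
For $t=-D$, (I1) holds by Lemma \ref{lem:older}(i), and the others are trivial.

\emph{The candidates.} If $t<0$, let $y^u$ be the anchor of the site $(u,0)$ of
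$F_t(x_t)$. If $t\ge0$, then $R_t\subseteq R_{t-D}\cup S_t\cup M_{t-1}$. By
(I1)--(I3) and \eqref{eq:quarter}, the load of $R_t$ on the first $r$ columns
of $F_t(x_t)$ is at most $r/4+r/4+8$. So Lemma \ref{lem:cross} applies. Let
$M_t$ be its set $M$, and let $y^u$ be the cell of the black king after the
extension for column $u$. In both cases
\[
y^u\in x_t\pm ub_t+\Z g+[-2,2]^d\qquad(1\le u\le m),
\]
with a fixed sign.

\emph{The choice.} The set $S_{t+2}$ is now known, and
$x_t\notin\Bad^{t+2}_t(S_{t+2})$ by Lemma \ref{lem:older}(ii). Together with
(I1) and (I2), this gives at most $D+2$ statements of the form
$x_t\notin\Bad^\tau_t(S)$ with $\tau>t$. For each of them, discard the values
of $u$ with $y^u\in\Bad^\tau_{t+1}(S)$. By definition there are fewer than
$\eta m$ of these. Discard also:
\begin{itemize}
\item the values with $\lambda(M_t,F_{t+1}(y^u))>8$, counted in Lemma
\ref{lem:latest};
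\item the values $u<DE$, where the constant $E$ bounds the absolute values of
the coefficients of all vectors of $[-2,2]^d$ in the basis (B1);
\item if $t=-1$, the at most three values for which $y^u$ differs from the cell
of the white king by at most $1$ in coordinate $j(-1)$.
\end{itemize}
We have discarded at most $(0.011+27/28)m+O(1)<m$ values. Choose a remaining
$u$ and put $x_{t+1}=y^u$. If $t\ge0$, let $h_{t+1}$ be the corresponding
extension of $h_t$.

\emph{The invariants.} The choice gives (I1)--(I3) for $t+1$, except for the
new case $\tau=t+1+D$ of (I1). That case follows from Lemma
\ref{lem:older}(i), as $|R_{t+1}|=|R_0|$.

For (I4), note that $\alpha$ is the first coordinate of $x_t-o$. In each phase
it moves by at most $m$ towards zero and possibly past it, so $|\alpha|\le m$
persists. A coefficient $\beta_s$ changes by at most $E$ in each phase
$t\not\equiv s\pmod D$. In a phase $t\equiv s$, it moves by $u\in[DE,m]$
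towards zero and possibly past it, with an error of at most $E$. By induction,
$|\beta_s|\le m+E$ after each phase of the latter kind, and
$|\beta_s|\le m+DE\le2m$ after every phase.

Consider (I5) at time $0$, with $h_0$ the empty play. By (I1), the integer
$\omega_{R_0}(x_0)$ is at most $1/4$, so $x_0$ is outside all crosses. The
kings differ by at least $2$ in $j(-1)$, which is a side coordinate of
$F_0(x_0)$. So the initial position is legal and black is settled. After a
phase $t\ge0$, the kings differ in a coordinate outside $\{1,2,j(t+1)\}$ by
Lemma \ref{lem:cross}, and $x_{t+1}$ has no outer coordinate in its own sheet.
So (I5) holds again.

Each $h_{t+1}$ properly extends $h_t$. We obtain an infinite play in which
white follows a winning strategy, a contradiction.
\end{proof}

\section{Steps in the Other Direction: Strategies for White}
\label{sec:white}

\subsection{Complete Walls in Any Dimension}

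\begin{proof}[Proof of Theorem \ref{thm:upper}(i)]
For each $y\in\{0,\dots,n-1\}^{d-2}$ and $i\in\{0,1\}$, place a rook on
$(0,i,y)$ and another, called a \emph{runner}, on $(1+i,i,y)$. Place the white
king on $(0,n-1,0,\dots,0)$. In stage $a=3,\dots,n-1$, white moves the runners
with first coordinate $a-2$, one at a time, to first coordinate $a$.

The two rooks on each line $(\cdot,i,y)$ defend each other and attack the rest
of this line. So the black king always has $x_2\ge2$, and it never blocks or
captures a runner. Initially it also has $x_1\ge3$. A cell with $x_1\ge3$ and
$x_2\ge2$ is attacked exactly when its line in direction $e_2$ contains a rook.
Thus a black king that is not in check can move along that line, and there is
no stalemate.

Suppose that the black king has $x_1\ge a$ when stage $a$ begins. The
hyperplane $x_1=a-1$ is sealed throughout the stage, and the last move of the
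stage seals $x_1=a$. Any reply to this move has $x_1\ge a+1$. So black is mated
by the end of stage $n-1$.
\end{proof}

\subsection{Moving Walls in Dimension Three}

\begin{proof}[Proof of Theorem \ref{thm:upper}(ii)]
Write cells as $(x,y,z)$ and call $z$ the height. The white king stays on
$(0,0,n-1)$. The rooks form nine \emph{teams} of three, at heights
$2,5,\dots,26$, and never change height. Except during a transfer, described
below, each team stands on one line in the $y$-direction, so its rooks defend
each other. One team only supplies waiting moves along its line.

There is no stalemate. If the black king is not in check, there is no rook on
its vertical line. It can then step vertically to a height without rooks, going
down if it is above height $27$. Since $n\ge31$, the white king does not
prevent this.

\emph{Walls.} The other eight teams form two \emph{walls}. A wall consists of
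four teams in a plane $x=a$, indexed by the residues modulo $4$. It
\emph{covers} an interval $I$ of four consecutive integers if, for each
$y\in I\cap[0,n-1]$, team $y\bmod4$ has a rook with second coordinate $y$.
White can shift $I$ by one in a single move, which may be a waiting move. The
wall is \emph{locked} if the second coordinate of the black king is one of the
two middle values of $I$. If the wall is locked after white's move, black
cannot move to a cell of its plane.

White can lock a wall by repeatedly shifting $I$ towards the black king, because
the king can neither jump over the middle values nor run away forever. White
then keeps it locked by shifting whenever necessary. Necessary shifts in
consecutive moves have the same direction, so they cannot go on forever. Hence
white keeps getting \emph{free} moves.

\emph{Push.} Suppose that the wall in plane $a$ is kept locked, the black king
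has $x>a$, and the other wall is in plane $a+1$. White uses free moves to make
the other wall cover some interval, and then to shift this interval towards
that of the locked wall. At most one interval shifts per move, so the two
cannot pass each other without coinciding. They therefore coincide eventually.
Both walls are then locked, so black is mated or moves to $x\ge a+2$. From then
on white keeps the wall in plane $a+1$ locked.

\emph{Transfer.} Suppose that the wall in plane $a\ge2$ is kept locked, the
black king has $x>a$, and the other wall is in plane $a-1$. White uses free
moves to bring its teams to plane $a+1$, one team at a time. The first rook of
a team retreats to plane $a-2$ and slides behind the second. The second
advances to plane $a+1$, defended by the first. The third advances, after which
the second and the third defend each other. Finally, the first slides to an
unused value of $y$ and advances. Rooks with $x<a$ are out of the black king's
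reach, so nothing is captured.

White starts with the walls in two adjacent middle planes, each covering some
interval, and locks one of them. After black's reply, we may assume by
reflection that the black king is on the side of larger $x$. White then
alternates pushes and transfers, starting with whichever applies. Each push
gains a plane, so black is eventually mated.
\end{proof}

\section{Related Work}
\label{sec:related}

We know of no earlier lower bound, growing with $n$, on the number of rooks
needed to force mate in a fixed dimension.

Besides \cite{JMM}, the rook endgame has been studied on rectangular boards by
Thanatipanonda \cite{Than} and on the quarter-infinite board by Low and Stamp
\cite{LS}. Kot\v{e}\v{s}ovec computed longest mates on $n\times n$ boards
\cite{Kot}. W\"astlund \cite{Was} gave a rigorous account of Telesin's mate
with bishop and knight on large boards. All these works concern two dimensions.
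In higher dimensions, there are results on placement problems, such as the
modular queens problem \cite{HLS}, and on transfinite game values in infinite
three-dimensional chess \cite{EH}.

The closest techniques come from the angel game. Sufficiently powerful angels
were shown to escape in three dimensions by Kutz \cite{Kutz} and by Bollob\'as
and Leader \cite{BL}, and in the plane by Bowditch \cite{Bowditch}, G\'acs
\cite{Gacs}, Kloster \cite{Kloster} and M\'ath\'e \cite{Mathe}. The tree of
plays in Lemma \ref{lem:cross} is a form of M\'ath\'e's reduction to a ``nice''
devil, and both he and Kloster charge the length of a detour to the obstacles
that cause it. Using an extra coordinate to let a king imitate a stronger angel
is an idea that we recall from W\"astlund \cite{WasAngel}. These results do not
give Theorem \ref{thm:lower} directly. There the board is infinite and
initially empty, one cell is deleted per move, and there is no opposing king.

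We claim no originality for the phenomenon in Theorem \ref{thm:upper}(ii). Seen
from above, a rook acts as a movable deleted square, so the strategy is a
relative of Berlekamp's \cite{WW}. We also recall recreational discussions of
mating with finitely many rooks in unbounded three-dimensional space. The proof
is included to show that Theorem \ref{thm:lower} needs some restriction on $d$
under exactly our rules.

\section{Conclusions}
\label{sec:concl}

The KRK theorem of \cite{JMM} says that a fixed army wins on boards of every
size. A version of this holds in dimension three. In each fixed dimension
$d\ge10$ it fails, and the number of rooks needed is $\Theta(n^{d-2})$. We close
with three remarks.

\begin{itemize}
\item \emph{A fixed set of variables is no longer enough.} In \cite{JMM}, a
position is described by a fixed number of integers, which allows $n$ to be a
variable of linear arithmetic. For $d\ge10$, no fixed list of rooks has a
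winning strategy on all boards that could be verified in this way. Our proofs
have not been checked in a proof assistant.

\item \emph{The dimensions $4\le d\le9$ are not settled.} There we prove only
the upper bound. The main obstacle is the local inequality \eqref{eq:dim},
which fails for $f=6$. We do not know whether $A_4(n)$ is bounded.

\item \emph{The leading constant is open.} The constant $c_d$ from Lemma
\ref{lem:older} is very small, and we do not know whether $A_d(n)/n^{d-2}$
converges for $d\ge10$.
\end{itemize}

\end{document}
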